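# EXACT CONTROL CONDITIONS FOR A SCALARIZED PROJECTION METHOD FOR SYSTEMS OF MONOTONE VECTOR EQUILIBRIUM PROBLEMS AND COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study systems of cone-monotone, cone-convex strong vector equilibrium problems, together with fixed point problems for closed, asymptotically regular, generalized asymptotically quasi ϕ-nonexpansive mappings. The underlying Banach space is reflexive, strictly convex and smooth, and both it and its dual have the Kadec-Klee property. We first show that the vector resolvent used by Farid and Kazmi is defined everywhere only if the vector problem is equivalent to each of its nontrivial scalarizations. We then replace it by one scalar resolvent per problem and step. We find necessary and sufficient conditions on prescribed weights and scalarizing functionals for the resulting shrinking projection method, with arbitrary admissible vanishing tolerances, to converge strongly to the projection of the initial point onto the solution set of every consistent system. Neither compactness nor proper quasiconvexity is assumed. For a closed convex cone with interior points, the usual scalar semicontinuity conditions suffice. For other closed convex cones we add lower cone-continuity in the first variable, and we show that it cannot be omitted in general.

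**KEYWORDS:** Strong vector equilibrium problem; Common fixed point problem; Shrinking projection method; Scalarization; Extreme points.

**AMS Subject Classification:** 47J25, 47H09, 49J40, 90C29.

## 1. INTRODUCTION

In what follows, $E$ is a real Banach space with dual $E^*$ and pairing $\langle\cdot,\cdot\rangle$, and $C\subset E$ is nonempty, closed and convex. Further, $Y$ is a real Banach space and $P\neq Y$ is a closed convex cone in $Y$, which need not be pointed or have interior points. Its dual cone is $P^*=\{\lambda\in Y^*:\lambda\geq0\text{ on }P\}$. A set $\Lambda\subset P^*$ *determines* $P$ if $P=\{w\in Y:\lambda(w)\geq0,\ \forall\lambda\in\Lambda\}$. By the separation theorem, $P^*$ determines $P$.

For $g:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [3] asks for $x\in C$ with
$$g(x,y)\geq0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{EP}(g)$ for its solution set. For $G:C\times C\to Y$, the strong vector equilibrium problem asks for $x\in C$ with
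$$G(x,y)\in P,\quad\forall y\in C.\tag{1.2}$$
Its solution set is denoted by $\mathrm{Sol}(G)$. The generalized mixed vector equilibrium problem of Farid and Kazmi [7] is the case
$$G(x,y)=F(x,y)+(Ax)(y-x)+\psi(y,x)-\psi(x,x),\tag{1.3}$$
where $F,\psi:C\times C\to Y$ and each $Ax$ is a bounded linear operator from $E$ to $Y$. For $\lambda\in P^*$ we call $\lambda G:=\lambda\circ G$ the *scalarization* of $G$ with *multiplier* $\lambda$.

**Example 1.1.** Let $C=\mathbb R^2\times[0,\infty)$, let $P=\{(a,b)\in\mathbb R\times\mathbb R^2:a\geq\|b\|\}$ be the Lorentz cone, and put
$$G((s,t),(s',t'))=t'(1,s)-t(1,s').$$
Testing with $(s',t')=(0,0)$ forces $t=0$, and so $\mathrm{Sol}(G)$ is the disc $\{(s,0):\|s\|\leq1\}$. For $\lambda=(1,d)$ with $\|d\|\leq1$, we find in the same way that $\mathrm{EP}(\lambda G)=\{(s,0):1+\langle d,s\rangle\geq0\}$. Hence no finite system of scalarizations is equivalent to this problem.

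Given an index set $I$, closed convex sets $K_i$ and bimappings $G_i:K_i\times K_i\to Y$, the associated *system of unrelated problems* is to find a point of $\bigcap_{i\in I}\mathrm{Sol}(G_i)$. We look for solutions of this system which are also fixed points of given mappings.

The space $E$ has the *Kadec-Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Suppose that $E$ is reflexive, strictly convex and smooth. Then the normalized duality mapping $J$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a strictly monotone bijection of $E$ onto $E^*$. The functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle,\tag{1.4}$$
$$(\|x\|-\|y\|)^2\leq\phi(x,y)\leq(\|x\|+\|y\|)^2.\tag{1.5}$$
Alber's generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$; see [1].

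**Definition 1.2.** A mapping $T:C\to C$, with fixed point set $\mathrm{Fix}(T)$, is called:

(i) *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$;

(ii) *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$;

(iii) [12] *generalized asymptotically quasi ϕ-nonexpansive*, with nonnegative null sequences $\{\zeta_n\}$ and $\{\xi_n\}$, if $\mathrm{Fix}(T)\neq\emptyset$ and
$$\phi(q,T^nx)\leq(1+\zeta_n)\phi(q,x)+\xi_n,\quad\forall x\in C,\ q\in\mathrm{Fix}(T),\ n\geq1.$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [14]. Takahashi and Zembayashi [15] treated scalar equilibrium and fixed point problems together in Banach spaces, and Kimura and Takahashi [10] showed that shrinking projections need neither uniform convexity nor uniform smoothness. Asymptotic classes of mappings were studied by Qin *et al.* [12] and by Ni and Yao [11], among others. Recently, Uba [16] obtained strong convergence for countably many scalar problems, each of which is activated infinitely often.

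For vector problems, Shan and Huang [13], Kazmi and Farid [9], and Wangkeeree and Yimmuang [18] based their schemes on a vector auxiliary problem; see also Wang and Li [17]. Farid and Kazmi [7, Theorem 3.3] proved strong convergence for a finite system of problems (1.3) and two finite families of mappings with the three properties of Definition 1.2. They assume that the sets $K_i$ are compact, that $P$ is pointed with nonempty interior, and that all regularized bimappings are proper $P$-quasiconvex. The last hypothesis serves to make their vector resolvent exist.

Scalarization is a standard device. It appears in the methods of [4, 8], which aim at efficient or weak solutions. It is also well known that strong solutions are the common solutions of all scalarizations; see, for instance, [5]. An iteration, however, uses only a sequence of multipliers, possibly each of them just once, and at points which keep moving. We determine exactly which sequences work. Under Assumption 2.4 below, our results are as follows.

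1. If the vector resolvent of [7] is defined everywhere, then $\mathrm{Sol}(G)=\mathrm{EP}(\lambda G)$ for every nonzero $\lambda\in P^*$ (Theorem 3.1). Thus [7, Theorem 3.3] covers only problems equivalent to scalar ones, and its scheme is not defined in general for Example 1.1.

2. We replace that resolvent by the resolvent of $\lambda_nG$. The scheme then converges to the projection of the initial point onto the solution set, for all admissible data, if and only if the weights of each mapping do not tend to zero and
$$\liminf_{n\to\infty}\frac{\lambda_n(w)}{1+\|\lambda_n\|}<0,\quad\forall w\notin P$$
(Theorem 3.4). Admissible data consist of a consistent system, an initial point, a bounded set containing the point sought, and vanishing tolerances. If $\mathrm{int}P=\emptyset$, lower $P$-continuity in the first variable is also required.

3. Suppose that $\mathrm{int}P\neq\emptyset$ and that the step sizes are bounded away from zero, as in [7]. Then the displayed condition says that the normalized multipliers cluster at every extreme point of a base of $P^*$. In this case it is necessary even in the plane and with zero tolerances (Corollary 3.6).

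The theorem of [7] follows, with weaker conditions on its parameters (Corollary 3.7). To our knowledge, the criterion on the multipliers is new. The class of mappings and the geometric setting are not, and our treatment of the fixed point part follows [7, 10, 12].

## 2. PRELIMINARIES AND NOTATIONS

From now on, **$E$ is reflexive, strictly convex and smooth, and both $E$ and $E^*$ have the Kadec-Klee property.** This includes the spaces of [7], since the dual of a uniformly smooth space is uniformly convex. The hypothesis is symmetric in $E$ and $E^*$. The mappings $J$ and $J^{-1}$ are demicontinuous and preserve norms, so they are norm continuous. Hence $\phi$ is continuous.

The next two lemmas are known. We include their short proofs.

**Lemma 2.1.** *Let $\phi(v_n,w_n)\to0$. If one of $\{v_n\}$, $\{w_n\}$ converges strongly to $p$, then so does the other.*

*Proof.* Let $v_n\to p$. By (1.5), $\|w_n\|\to\|p\|$, and therefore $\langle v_n,Jw_n\rangle\to\|p\|^2$. Any weak cluster point $f$ of $\{Jw_n\}$ satisfies $\|f\|\leq\|p\|$ and $\langle p,f\rangle=\|p\|^2$, so $f=Jp$. The Kadec-Klee property of $E^*$ gives $Jw_n\to Jp$, whence $w_n\to p$. For the other case, apply this argument in $E^*$, whose corresponding functional satisfies $\phi_*(Jw,Jv)=\phi(v,w)$. □

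**Lemma 2.2.** *If $T:C\to C$ is closed and generalized asymptotically quasi ϕ-nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex.*

*Proof.* Closedness is immediate. Let $z=tq_1+(1-t)q_2$ with $q_1,q_2\in\mathrm{Fix}(T)$ and $t\in[0,1]$. The number
$$c=t\phi(q_1,x)+(1-t)\phi(q_2,x)-\phi(z,x)$$
does not depend on $x$. Comparing $x=T^nz$ with $x=z$ gives $\phi(z,T^nz)\leq\zeta_nc+\xi_n$. Thus $T^nz\to z$ by Lemma 2.1, and $Tz=z$ because $T$ is closed. □

Suppose that $e\in\mathrm{int}P$, and choose $\rho>0$ so that $P$ contains the closed ball of radius $\rho$ about $e$. Then
$$\rho\|\lambda\|\leq\lambda(e)\leq\|e\|\|\lambda\|,\quad\forall\lambda\in P^*.\tag{2.1}$$
Consequently
$$\Omega=\{\omega\in P^*:\omega(e)=1\}$$
is nonempty, convex and weak\* compact, and every nonzero element of $P^*$ is a positive multiple of an element of $\Omega$. We always give $\Omega$ the weak\* topology. The next lemma is a form of the Krein-Milman theorem and of Choquet's lemma on slices; see [6].

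**Lemma 2.3.** *Let $e\in\mathrm{int}P$.*

(i) *The extreme points of $\Omega$ determine $P$.*

(ii) *If $L\subset\Omega$ is closed and $\omega_0\notin L$ is an extreme point of $\Omega$, then there is $h\in Y$ with $\omega_0(h)>0$ and $\omega(h)\leq0$ for all $\omega\in L$.*

*Proof.* Part (i) follows from the Krein-Milman theorem. In (ii), take $h=e$ if $L=\emptyset$. Otherwise, by Milman's theorem, all extreme points of the closed convex hull of $L$ lie in $L$, so this hull does not contain $\omega_0$. Hence there are $h_0\in Y$ and $\gamma\in\mathbb R$ with $\omega(h_0)\leq\gamma<\omega_0(h_0)$ for all $\omega\in L$. Take $h=h_0-\gamma e$. □

**Assumption 2.4.** *For every $\lambda\in P^*$, the scalarization $g=\lambda G$ of $G:C\times C\to Y$ satisfies, for all $x,y,z\in C$:*

(i) $g(x,x)=0$;

(ii) $g(x,y)+g(y,x)\leq0$;

(iii) $\limsup_{t\downarrow0}g(x+t(z-x),y)\leq g(x,y)$;

(iv) *$g(x,\cdot)$ is convex and lower semicontinuous.*

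A mapping $f:C\to Y$ is *lower $P$-continuous* if, for each $x\in C$ and $\varepsilon>0$, we have $f(x')\in f(x)+\{d:\|d\|\leq\varepsilon\}-P$ for all $x'\in C$ near $x$. For such $x'$,
$$\lambda f(x')\leq\lambda f(x)+\varepsilon\|\lambda\|,\quad\forall\lambda\in P^*.\tag{2.2}$$

**Remark 2.5.** Under the hypotheses of [7, Theorem 3.3], the bimapping (1.3) satisfies Assumption 2.4. Condition (i) holds because $F(x,x)\in P\cap(-P)=\{0\}$. Condition (ii) follows from the $P$-monotonicity of $F$ and $A$ and the $P$-skew symmetry of $\psi$. Condition (iv) follows from the $P$-convexity and weak continuity of $F(x,\cdot)$ and $\psi(\cdot,x)$. Finally, [7, Assumption 2.6(v)] and the continuity of $J$ make $G(\cdot,y)$ lower $P$-continuous, which gives (iii).

**Lemma 2.6.** [3, 15] *Let $G$ satisfy Assumption 2.4 and let $\lambda\in P^*$. For every $z\in E$ there is a unique point $u=R_\lambda z\in C$ such that*
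$$\lambda G(u,y)+\langle y-u,Ju-Jz\rangle\geq0,\quad\forall y\in C.\tag{2.3}$$
*Moreover:*

(i) *$\lambda G(y,u)\leq\langle y-u,Ju-Jz\rangle$ for all $y\in C$;*

(ii) *$\phi(q,u)+\phi(u,z)\leq\phi(q,z)$ for all $q\in\mathrm{EP}(\lambda G)$;*

(iii) $\mathrm{Fix}(R_\lambda)=\mathrm{EP}(\lambda G)=\{x\in C:\lambda G(y,x)\leq0,\ \forall y\in C\}$.

*Proof.* The existence of $u$ in a reflexive, strictly convex and smooth space is the theorem of Blum and Oettli, in the form recorded in [15]. Uniqueness follows from Assumption 2.4(ii) and the strict monotonicity of $J$. Assumption 2.4(ii) and (2.3) give (i), and (ii) follows from (i) with $y=q$ and (1.4).

The first equality in (iii) is clear from (2.3), and monotonicity gives one inclusion in the second. Conversely, let $g=\lambda G$ and $g(\cdot,x)\leq0$ on $C$. For $y\in C$ and $y_t=x+t(y-x)$, $0<t<1$, we have
$$0=g(y_t,y_t)\leq tg(y_t,y)+(1-t)g(y_t,x)\leq tg(y_t,y).$$
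Assumption 2.4(iii) now yields $g(x,y)\geq0$. □

## 3. MAIN RESULTS

For $e\in\mathrm{int}P$ and $r>0$, the vector resolvent of [7] is
$$T_r(z)=\Big\{x\in C:G(x,y)+\frac er\langle y-x,Jx-Jz\rangle\in P,\ \forall y\in C\Big\}.\tag{3.1}$$
Our first theorem describes the solution set and shows how restrictive the use of $T_r$ is.

**Theorem 3.1.** *Let $G$ satisfy Assumption 2.4. In (ii)–(iv), let $e\in\mathrm{int}P$ and $r>0$.*

(i) *The set $\mathrm{Sol}(G)$ is closed and convex, and*
$$\mathrm{Sol}(G)=\bigcap_{\lambda\in P^*}\mathrm{EP}(\lambda G)=\{x\in C:G(y,x)\in-P,\ \forall y\in C\}.$$

(ii) *$T_r(z)\neq\emptyset$ if and only if $R_{r\omega}z$ is the same point for all $\omega\in\Omega$. In that case $T_r(z)$ consists of this point.*

(iii) *If $T_r(z)\neq\emptyset$ for all $z\in C$, then $\mathrm{Sol}(G)=\mathrm{EP}(\lambda G)$ for every $\lambda\in P^*\setminus\{0\}$.*

(iv) *If $P$ is pointed, $G(x,y)=(Ax)(y-x)$ and $T_r(z)\neq\emptyset$ for all $z\in E$, then the range of $Ax$ lies in the line $\mathbb Re$ for every $x\in\mathrm{int}C$.*

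*Proof.* (i) The equalities follow from Lemma 2.6(iii), since $P^*$ determines $P$. The last set is closed and convex by Assumption 2.4(iv).

(ii) Since $\Omega$ determines $P$, we have $x\in T_r(z)$ exactly when $r\omega G(x,y)+\langle y-x,Jx-Jz\rangle\geq0$ for all $y\in C$ and $\omega\in\Omega$. This means that $x=R_{r\omega}z$ for all $\omega\in\Omega$.

(iii) Let $\omega\in\Omega$ and $x\in\mathrm{EP}(\omega G)$. Then $R_{r\omega}x=x$, so $x\in T_r(x)$ by (ii). That is, $x\in\mathrm{Sol}(G)$. The reverse inclusion is in (i).

(iv) Fix $\omega\in\Omega$ and put $z=J^{-1}(Jx+r\,\omega\circ Ax)$. Then $x=R_{r\omega}z$, so $x\in T_r(z)$ by (ii). Hence $(Ax)h-\omega((Ax)h)e\in P$ for all small $h\in E$. Replacing $h$ by $-h$ shows that this vector lies in $P\cap(-P)=\{0\}$. □

When the multiplier changes at each step, lower semicontinuity of each separate scalarization does not by itself allow a passage to the limit. The following lemma supplies the uniformity we need.

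**Lemma 3.2.** *Let $\mathrm{int}P\neq\emptyset$, and let $f:C\to Y$ be such that $\lambda f$ is convex and lower semicontinuous for every $\lambda\in P^*$. If $p\in C$ and $f(p)\notin-P$, then there are a vector $v\notin-P$ and a neighborhood $U$ of $p$ in $C$ such that $f(U)\subset v+P$.*

*Proof.* Fix $e\in\mathrm{int}P$ and put $Q=\{x\in C:\|x-p\|\leq1\}$. We first find $m\geq0$ such that
$$f(x)+me\in P,\quad\forall x\in Q.\tag{3.2}$$
The function $x\mapsto\max_{\omega\in\Omega}\omega f(x)$ is finite and lower semicontinuous on the complete metric space $Q$. By Baire's theorem, it is at most some number $M$ on a nonempty relatively open set $O\subset Q$. Thus $Me-f(x)\in P$ for $x\in O$.

We claim that $\omega f(x)\geq-M'$ on $\Omega\times O$ for some $M'$. If not, choose $\omega_k\in\Omega$ and $x_k\in O$ with $\omega_k(Me-f(x_k))\geq4^k$. By (2.1), the series $\omega=\sum_{k\geq1}2^{-k}\omega_k$ converges in norm to an element of $\Omega$. Since $Me-f(x_k)\in P$, we get $\omega(Me-f(x_k))\geq2^k$. This is impossible, because $\omega f$ is weakly lower semicontinuous and hence bounded below on the weakly compact set $Q$.

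Now fix $x'\in O$ and $t\in(0,1)$ so small that $(1-t)x'+tQ\subset O$. Convexity gives
$$-M'\leq(1-t)M+t\,\omega f(x),\quad\forall x\in Q,\ \omega\in\Omega,$$
and (3.2) follows.

Next, let $X$ be the closure of the set of extreme points of $\Omega$. It is a compact Hausdorff space and determines $P$. Since $f(p)\notin-P$, there is $c>0$ for which the relatively open set $\{\omega\in X:\omega f(p)>c\}$ is nonempty. Put
$$U_k=\{x\in C:\|x-p\|<1/k\},\qquad X_k=\{\omega\in X:\omega f(x)\geq c,\ \forall x\in U_k\}.$$
The sets $X_k$ are closed, and by lower semicontinuity they cover that open set. By Baire's theorem in $X$, some $X_k$ has nonempty interior $Z$ relative to $X$.

The set $Z$ contains an extreme point of $\Omega$. Lemma 2.3(ii) with $L=X\setminus Z$ gives, after scaling, a vector $h\in Y$ with
$$\max_{\omega\in X}\omega(h)=1,\qquad\omega(h)\leq0\quad\forall\omega\in X\setminus Z.$$
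For $x\in U_k$ we then have
$$\omega(f(x)+me)\geq(c+m)\,\omega(h),\quad\forall\omega\in X.$$
Indeed, on $Z$ the left side is at least $c+m$, and off $Z$ it is nonnegative by (3.2). Hence $f(U_k)\subset v+P$ with $v=(c+m)h-me$. Finally, $\max_{\omega\in X}\omega(v)=c>0$, so $v\notin-P$. □

We now describe the scheme. Fix $Y$, $P$ and a nonempty index set $I$. The *control parameters* are
$$\alpha_{n,i},\ \beta^1_{n,i},\ \beta^2_{n,i},\ \beta^3_{n,i}\in[0,1],\qquad\beta^1_{n,i}+\beta^2_{n,i}+\beta^3_{n,i}=1,\qquad\lambda_{n,i}\in P^*,$$
for $n\geq1$ and $i\in I$. *Admissible data* consist of a space $E$ as in Section 2 and the following objects.

- **(D1)** Closed convex sets $K_i\subset E$ and bimappings $G_i:K_i\times K_i\to Y$ satisfying Assumption 2.4. Their scalar resolvents are written $R^i_\lambda$.
- **(D2)** Closed, asymptotically regular, generalized asymptotically quasi ϕ-nonexpansive mappings $T_i,S_i:K_i\to K_i$, with sequences $\{\zeta_{n,i}\},\{\xi_{n,i}\}$ and $\{\eta_{n,i}\},\{\varsigma_{n,i}\}$ respectively, such that
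$$\Gamma:=\bigcap_{i\in I}\big(\mathrm{Fix}(T_i)\cap\mathrm{Fix}(S_i)\cap\mathrm{Sol}(G_i)\big)\neq\emptyset.$$
- **(D3)** A point $x_0\in E$ and a bounded set $D\subset E$ containing $\Pi_\Gamma x_0$.
- **(D4)** Tolerances $\delta_{n,i}\geq\beta^2_{n,i}\zeta_{n,i}+\beta^3_{n,i}\eta_{n,i}$ and $\mu_{n,i}\geq\beta^2_{n,i}\xi_{n,i}+\beta^3_{n,i}\varsigma_{n,i}$ which tend to $0$ as $n\to\infty$, for each $i$.

The projection in (D3) exists by Lemma 2.2 and Theorem 3.1(i). One may take $D=\Gamma$ when $\Gamma$ is bounded, and a sufficiently large ball in general. Starting from $C_1=\bigcap_{i\in I}K_i$, define for $n\geq1$
$$\begin{aligned}
x_n&=\Pi_{C_n}x_0,\qquad M_n=\sup_{v\in D}\phi(v,x_n),\\
z_{n,i}&=J^{-1}(\beta^1_{n,i}Jx_n+\beta^2_{n,i}JT_i^nx_n+\beta^3_{n,i}JS_i^nx_n),\\
y_{n,i}&=J^{-1}(\alpha_{n,i}Jx_n+(1-\alpha_{n,i})Jz_{n,i}),\\
u_{n,i}&=R^i_{\lambda_{n,i}}y_{n,i},\\
C_{n+1}&=\{v\in C_n:\phi(v,u_{n,i})\leq\phi(v,x_n)+\delta_{n,i}M_n+\mu_{n,i},\ \forall i\in I\}.
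\end{aligned}\tag{3.3}$$
We consider two conditions on the control parameters and one on the data.

- **(C1)** $\displaystyle\limsup_{n\to\infty}(1-\alpha_{n,i})\beta^j_{n,i}>0$ for all $i\in I$ and $j=2,3$.
- **(C2)** $\displaystyle\liminf_{n\to\infty}\frac{\lambda_{n,i}(w)}{1+\|\lambda_{n,i}\|}<0$ for all $i\in I$ and $w\in Y\setminus P$.
- **(H)** Either $\mathrm{int}P\neq\emptyset$, or $G_i(\cdot,y)$ is lower $P$-continuous for all $i\in I$ and $y\in K_i$.

**Lemma 3.3.** *For any admissible data and control parameters, (3.3) is well defined. There is $p\in C_1$ such that $x_n\to p$, $y_{n,i}\to p$ and $u_{n,i}\to p$ for every $i$. If (C1) holds and $p\in\bigcap_i\mathrm{Sol}(G_i)$, then $p=\Pi_\Gamma x_0$.*

*Proof.* Put $q=\Pi_\Gamma x_0$. When $i$ is fixed, we omit it and write
$$a_n=(1-\alpha_n)\beta_n^2,\qquad b_n=(1-\alpha_n)\beta^3_n,\qquad\tau_n=\delta_nM_n+\mu_n.$$
Thus
$$Jy_n=(1-a_n-b_n)Jx_n+a_nJT^nx_n+b_nJS^nx_n.\tag{3.4}$$
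The function $V(f)=\|q\|^2-2\langle q,f\rangle+\|f\|^2$ is strictly convex and weakly lower semicontinuous on $E^*$, and $V(Jx)=\phi(q,x)$.

First, we check that the scheme is well defined. The inequalities defining $C_{n+1}$ are affine in $v$, so each $C_n$ is closed and convex. Suppose that $q\in C_n$, which is true for $n=1$. Lemma 2.6(ii), (3.4) and the convexity of $V$ give, for every $i$,
$$\begin{aligned}
\phi(q,u_n)+\phi(u_n,y_n)&\leq\phi(q,y_n)\\
&\leq(1+a_n\zeta_n+b_n\eta_n)\phi(q,x_n)+a_n\xi_n+b_n\varsigma_n\\
&\leq\phi(q,x_n)+\tau_n.
\end{aligned}\tag{3.5}$$
Hence $q\in C_{n+1}$.

Next, let $p$ be the generalized projection of $x_0$ onto $\bigcap_nC_n$. Then
$$\phi(x_n,x_0)\leq\phi(p,x_0)\leq\phi(q,x_0).\tag{3.6}$$
So $\{x_n\}$ is bounded. Each of its weak cluster points $\bar x$ lies in $\bigcap_nC_n$ and satisfies $\phi(\bar x,x_0)\leq\phi(p,x_0)$, so it equals $p$. Thus $x_n\rightharpoonup p$, and (3.6) gives $\limsup\|x_n\|\leq\|p\|$. By the Kadec-Klee property, $x_n\to p$.

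It follows from (1.5) that $\{M_n\}$ is bounded, so $\tau_n\to0$. Since $p\in C_{n+1}$, we have $\phi(p,u_n)\leq\phi(p,x_n)+\tau_n\to0$, and $u_n\to p$ by Lemma 2.1. By (3.5),
$$\phi(u_n,y_n)\leq\phi(q,x_n)-\phi(q,u_n)+\tau_n\to0,$$
so $y_n\to p$ as well.

Now assume (C1). By Definition 1.2(iii),
$$\limsup_{n\to\infty}V(JT^nx_n)\leq V(Jp),\qquad\limsup_{n\to\infty}V(JS^nx_n)\leq V(Jp).\tag{3.7}$$
In particular, $\{JT^nx_n\}$ and $\{JS^nx_n\}$ are bounded. Pass to a subsequence along which
$$a_n\to a>0,\qquad b_n\to b,\qquad JT^nx_n\rightharpoonup f,\qquad JS^nx_n\rightharpoonup g.$$
Then $(a+b)Jp=af+bg$ by (3.4), while $V(f)\leq V(Jp)$ and $V(g)\leq V(Jp)$ by (3.7). Hence $f=Jp$: this is immediate if $b=0$, and follows from the strict convexity of $V$ if $b>0$.

Along this subsequence, (3.7) now gives $\limsup\|JT^nx_n\|\leq\|Jp\|$. By the Kadec-Klee property of $E^*$, $JT^nx_n\to Jp$, and so $T^nx_n\to p$. Asymptotic regularity gives $T(T^nx_n)\to p$, and closedness gives $Tp=p$. In the same way, $Sp=p$.

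If also $p\in\bigcap_i\mathrm{Sol}(G_i)$, then $p\in\Gamma$, and $p=q$ by (3.6). □

We can now prove the main theorem.

**Theorem 3.4.** *Let $P\neq Y$ be a closed convex cone in a real Banach space $Y$, let $I$ be a nonempty set, and fix the control parameters. The following statements are equivalent:*

(a) *conditions (C1) and (C2) hold;*

(b) *for all admissible data satisfying (H), the sequence $\{x_n\}$ generated by (3.3) converges strongly to $\Pi_\Gamma x_0$.*

*If (a) fails, then (b) fails already in a Hilbert space, with compact sets $K_i$, continuous bimappings $G_i$, nonexpansive mappings $T_i,S_i$ and suitable tolerances.*

*Proof.* (a) ⇒ (b). Let $p$ be as in Lemma 3.3. Fix $i$ and omit it from the notation. It suffices to show that $p\in\mathrm{Sol}(G)$. For each $y\in K$, Lemma 3.3 and the continuity of $J$ give
$$\kappa_n(y):=\langle y-u_n,Ju_n-Jy_n\rangle\to0.$$

Suppose first that $\mathrm{int}P\neq\emptyset$. If $p\notin\mathrm{Sol}(G)$, then Theorem 3.1(i) provides $y\in K$ with $G(y,p)\notin-P$. By Lemma 3.2 applied to $G(y,\cdot)$, there is $v\notin-P$ such that $G(y,u_n)\in v+P$ for all large $n$. For these $n$, Lemma 2.6(i) yields
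$$\lambda_n(v)\leq\lambda_nG(y,u_n)\leq\kappa_n(y).$$
Since $\kappa_n(y)\to0$, this contradicts (C2) for $w=-v$.

Suppose instead that each $G(\cdot,y)$ is lower $P$-continuous, and fix $y\in K$. By (2.2) and (2.3), there are numbers $\varepsilon_n\to0$ such that
$$\lambda_nG(p,y)\geq\lambda_nG(u_n,y)-\varepsilon_n\|\lambda_n\|\geq-\kappa_n(y)-\varepsilon_n\|\lambda_n\|.$$
Therefore $\liminf_n\lambda_nG(p,y)/(1+\|\lambda_n\|)\geq0$, and (C2) forces $G(p,y)\in P$.

(b) ⇒ (a). Suppose that (C1) or (C2) fails for an index $i_0$, which we omit from the notation. We construct data for this index on a compact convex set $K$, and take $D=K$. For $i\neq i_0$ we take $K_i=K$, $G_i=0$, $T_i=S_i=\mathrm{Id}$ and zero tolerances. Then $u_{n,i}=x_n$, so these indices do not affect $C_{n+1}$. All the sequences in (D2) are taken to be zero.

*Failure of (C1).* By symmetry, assume that $a_n=(1-\alpha_n)\beta_n^2\to0$. Take
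$$E=\mathbb R,\quad K=[0,1],\quad G=0,\quad T=0,\quad S=\mathrm{Id},\quad x_0=1,\quad\delta_n=0,\quad\mu_n=a_n^2.$$
If $x_n=1$, then $u_n=1-a_n$ and $\phi(1,u_n)=\mu_n$, so $1\in C_{n+1}$. Hence $x_n=1$ for all $n$, whereas $\Gamma=\{0\}$.

*Failure of (C2).* There are $w\notin P$ and nonnegative numbers $\varepsilon_n\to0$ with $\lambda_n(w)\geq-\varepsilon_n(1+\|\lambda_n\|)$. Choose $d_n\in Y$ with $\|d_n\|\leq2$ and $\lambda_n(d_n)=\|\lambda_n\|$, and put $w_n=w+\varepsilon_nd_n$. Then
$$w_n\to w,\qquad\lambda_n(w_n)\geq-\varepsilon_n.\tag{3.8}$$
In the Hilbert space $E=\mathbb R\oplus\mathbb R\oplus\ell^2$, consider the compact convex set
$$K=\Big\{(s,t,v):s,t\in[0,1],\ \sum_{k\geq1}k|v_k|\leq1\Big\}.$$
For $x=(s,t,v)$ and $x'=(s',t',v')$ in $K$, put
$$W(x)=sw+\sum_{k\geq1}kv_k(w_k-w),\qquad G(x,x')=t'W(x)-tW(x').\tag{3.9}$$
The part of the series with $k\geq m$ has norm at most $\sup_{k\geq m}\|w_k-w\|$. So the series converges uniformly on $K$, and $G$ is continuous. Also, $G$ is affine in each variable and $G(x,x')=-G(x',x)$. Thus Assumption 2.4 and (H) hold.

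Take $T=S=\mathrm{Id}$ and $x_0=(1,0,0)$. Then $0\in\Gamma$, but $x_0\notin\Gamma$ because $G(x_0,(0,1,0))=w$.

Let $e_n$ be the $n$th unit vector of $\ell^2$ and put $p_n=(1,0,e_n/n)\in K$, so that $W(p_n)=w_n$. Let $\bar u_n=R_{\lambda_n}x_0$, and let $t_n\in[0,1]$ be its second coordinate. Then $G(\bar u_n,p_n)=-t_nw_n$. From (2.3) with $y=p_n$, and from (3.8), we obtain
$$0\leq-t_n\lambda_n(w_n)+\langle p_n-\bar u_n,\bar u_n-x_0\rangle\leq\varepsilon_n+\frac1{2n^2}-\frac12\|\bar u_n-x_0\|^2.$$
Choose $\delta_n=0$ and $\mu_n=2\varepsilon_n+n^{-2}$. Then $\phi(x_0,\bar u_n)\leq\mu_n$. By induction, $x_0\in C_n$, $x_n=x_0$ and $u_n=\bar u_n$ for all $n$. Since $x_0\notin\Gamma$, (b) fails. □

Condition (H) is automatic when $P$ has interior points. For general cones it cannot be deleted.

**Example 3.5.** Let $I$ be a singleton, $Y=\ell^2$, and $P$ the cone of nonnegative sequences. Put $\lambda_n=e_{j(n)}+e_{n+1}$, where $j(n)$ takes each positive integer value infinitely often. If the $k$th coordinate of a vector is negative, then the values of $\lambda_n$ at this vector converge to that coordinate along $\{n:j(n)=k\}$. As $\|\lambda_n\|\leq2$, (C2) holds.

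Now use (3.9) with $w=-e_1$ and $w_n=w+e_{n+1}$. The series converges absolutely. Since $w_n\rightharpoonup w$, each of its scalarizations converges uniformly on $K$, so Assumption 2.4 holds. Moreover, $\lambda_n(w_n)\geq0$. The preceding argument, with $\varepsilon_n=0$, gives $x_n=x_0\notin\Gamma$ for all $n$, whatever the weights.

We end with some consequences. The first concerns the setting of [7], in which $P$ has interior points and the step sizes are bounded away from zero.

**Corollary 3.6.** *Let $e\in\mathrm{int}P$ and assume (C1). Let $\lambda_{n,i}=r_{n,i}\omega_{n,i}$, where $\omega_{n,i}\in\Omega$ and $\inf_nr_{n,i}>0$ for each $i$. Then $x_n\to\Pi_\Gamma x_0$ for all admissible data if and only if, for each $i$, every extreme point of $\Omega$ is a weak\* cluster point of $\{\omega_{n,i}\}_n$.*

*If this condition fails, then there is a counterexample with $E=\mathbb R^2$, $K_i=[0,1]^2$, bilinear $G_i$, $T_i=S_i=\mathrm{Id}$ and $\delta_{n,i}=\mu_{n,i}=0$.*

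*Proof.* Fix $i$ and omit it. Let $L=\bigcap_m\overline{\{\omega_n:n\geq m\}}$ be the set of cluster points. By compactness, $\liminf_n\omega_n(w)=\min_{\omega\in L}\omega(w)$ for all $w\in Y$. By (2.1), the numbers $r_n/(1+r_n\|\omega_n\|)$ lie between two positive constants. Hence (C2) says that $L$ determines $P$. By Lemma 2.3, this holds exactly when $L$ contains all extreme points of $\Omega$. Theorem 3.4 gives the equivalence.

Suppose that the condition fails for this index, and treat the other indices as in the proof of Theorem 3.4. There is $w'\notin P$ with $\liminf_n\omega_n(w')\geq0$. For small $\gamma>0$, the vector $w=w'+\gamma e$ is not in $P$, and $c_n:=\lambda_n(w)$ is negative for only finitely many $n$. Choose $N\geq0$ with $N\geq1/|c_n|$ for these $n$. On $K=[0,1]^2$ in the Euclidean plane, take
$$G((s,t),(s',t'))=(st'-s't)w,\qquad x_0=(1,-N).$$
Then $0\in\Gamma$, while $(s,0)\notin\Gamma$ for $s>0$. Also $x_1=(1,0)$.

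Suppose that $0\in C_n$ and $x_n=(s_n,0)$ with $0<s_n\leq1$. If $c_n\geq0$, then $u_n=x_n$, so $C_{n+1}=C_n$ and $x_{n+1}=x_n$. If $c_n=-k<0$, substitution in (2.3) gives $u_n=\frac{s_n}{1+k^2}(1,k)\in K$, and hence
$$C_{n+1}=\{(s,t)\in C_n:k(s-s_n/2)\leq t\}.$$
This set contains $0$ and $x_n/2$. For each of its points $v=(s,t)$,
$$\langle x_0-x_n/2,\,v-x_n/2\rangle=(1-s_n/2)(s-s_n/2)-Nt\leq(1/k-N)t\leq0.$$
Thus $x_{n+1}=x_n/2$. This halving occurs only finitely often, so $\{x_n\}$ is eventually equal to a point $(s,0)\notin\Gamma$. □

In Example 1.1, with $e=(1,0,0)$, the base $\Omega$ is a disc. Corollary 3.6 applies to
$$\omega_n=\big(1,\,(1-\tfrac1n)\cos n,\,(1-\tfrac1n)\sin n\big).$$
Here no multiplier is extreme and no scalar problem is activated twice, in contrast with the recurrent controls of [16].

**Corollary 3.7.** *Let $e\in\mathrm{int}P$, let the data be admissible, and assume (C1). Let $r_{n,i}>0$ with $\limsup_nr_{n,i}>0$ for each $i$. Suppose that the vector resolvents $T_{r_{n,i}}$ of $G_i$ have nonempty values on $E$, and use $u_{n,i}=T_{r_{n,i}}(y_{n,i})$ in (3.3). Then $x_n\to\Pi_\Gamma x_0$.*

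*Proof.* Fix $\omega\in\Omega$. By Theorem 3.1(ii) and (iii), neither the iterates nor $\Gamma$ change if we replace $G_i$ by $\omega G_i$, replace $(Y,P)$ by $(\mathbb R,[0,\infty))$, and use the multipliers $r_{n,i}$. For this cone, (C2) reads $\limsup_nr_{n,i}>0$. Apply Theorem 3.4. □

Under the hypotheses of [7, Theorem 3.3], the vector resolvents have nonempty values by [7, Theorem 3.1(i)]. In view of Remark 2.5, that theorem is therefore contained in Corollary 3.7, with $I$ finite, $D=\Gamma$ and equality in (D4). Here the mappings in [7] are read as self-mappings of $K_i$, as their iterates require.

**Corollary 3.8.**

(i) *Multipliers satisfying (C2) exist if and only if a countable subset of $P^*$ determines $P$. This is the case whenever $Y$ is separable.*

(ii) *For an arbitrary $P$, let $\Lambda\subset P^*$ determine $P$ and let $0<\theta<1$. Let the data be admissible, not necessarily satisfying (H), and assume (C1). If $\lambda_{n,i}\in\Lambda$ is chosen during the iteration so that*
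$$\phi(u_{n,i},y_{n,i})\geq\theta\sup_{\lambda\in\Lambda}\phi(R^i_\lambda y_{n,i},y_{n,i}),\tag{3.10}$$
*then $x_n\to\Pi_\Gamma x_0$.*

*Proof.* (i) The terms of a sequence satisfying (C2) determine $P$. Conversely, if a countable set determines $P$, then any sequence listing each of its elements infinitely often satisfies (C2). If $Y$ is separable, the cover of $Y\setminus P$ by the open sets $\{\lambda<0\}$, $\lambda\in P^*$, has a countable subcover.

(ii) The supremum in (3.10) is at most $\phi(\Pi_\Gamma x_0,y_{n,i})$ by Lemma 2.6(ii), so the choice is possible. Lemma 3.3 places no restriction on how the multipliers are selected. Let $p$ be the limit it provides, and fix $i$ and $\lambda\in\Lambda$. By (3.10) and Lemma 2.1, $R^i_\lambda y_{n,i}\to p$. Lemma 2.6(i) and lower semicontinuity give $\lambda G_i(y,p)\leq0$ for all $y\in K_i$. Since $\Lambda$ determines $P$, Theorem 3.1(i) gives $p\in\mathrm{Sol}(G_i)$. Lemma 3.3 completes the proof. □

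Rule (3.10) is a version of the classical remotest-set control; compare [2]. It requires an approximate maximization over $\Lambda$ at each step, which the prescribed multipliers of Theorem 3.4 avoid.
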